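# A Szegő-Type Limit Law for the Best Capacity Bounds from Chernoff Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bhattacharyya parameter of a binary-input memoryless channel is its Chernoff parameter of order 1/2. We study the best capacity bounds that use the Chernoff parameters with orders in a finite set $S$, as $N=\sum_{s\in S}\sin\pi s\to\infty$. Suppose that $S$ stays in a fixed compact subinterval of $(0,1)$. Then, for every channel of positive capacity, the best upper and lower bounds each miss the capacity by $(\kappa/2+o(1))/(N\log^2N)$ nats. The constant $\kappa\in[0,1]$ is given by a logarithmic integral of the density of the log-likelihood ratio. For arbitrary $S\subset(0,1)$, the worst-case gap between the bounds is $(1+o(1))/(N\log^2N)$, and the log-likelihood ratio of asymptotically worst channels must converge to the Cauchy law of scale $\pi$. With $n$ optimally chosen orders, assuming symmetry asymptotically halves the worst-case gap.

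***Keywords:*** *binary-input channels, capacity, Bhattacharyya parameter, Chernoff parameters, Szegő's theorem.*

## I. Introduction

Arıkan's analysis of polarization [1] controls the symmetric capacity of a binary-input channel $W$ through its Bhattacharyya parameter $Z(W)$. For symmetric channels, Guillén i Fàbregas, Land and Martinez [2] sharpened his inequalities to
$$1-Z(W)\le C(W)\le 1-\mathcal H_b\Big(\frac{1-\sqrt{1-Z^2(W)}}{2}\Big)\quad[\text{bits}],\tag{1}$$
where $\mathcal H_b$ is the binary entropy. Kesal [3] proved that (1) also holds for the capacity of asymmetric channels. The erasure channel and the binary symmetric channel attain the two sides, so (1) can be improved only by knowing more about $W$.

The natural extra data are the Chernoff parameters
$$Z_s(W)=\sum_yW(y|0)^sW(y|1)^{1-s},\qquad 0<s<1.$$
Like $Z=Z_{1/2}$, they multiply over independent observations of the same input bit.

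This paper determines how far they can improve (1). Let $\overline C_S(W)$ and $\underline C_S(W)$ be the best upper and lower bounds on capacity given $Z_s(W)$ for $s\in S$, and put $N=\sum_{s\in S}\sin\pi s$. Let $p$ be the density of the absolutely continuous part of the law of the log-likelihood ratio under uniform input. Let $\beta$ be the log-odds of the capacity-achieving input, and define
$$\kappa(W)=\frac{\beta}{\sinh\beta}\exp\int m_\beta\log\frac{p}{m_\beta},\qquad m_\beta(\ell)=\frac1{\pi^2+(\ell+\beta)^2}.\tag{2}$$
We prove the following statements, in nats, as $N\to\infty$.

1. For every $W$ with $C(W)>0$, and orders in a fixed compact subinterval of $(0,1)$,
$$\overline C_S(W)-C(W)=\frac{\kappa(W)+o(1)}{2N\log^2N},\qquad C(W)-\underline C_S(W)=\frac{\kappa(W)+o(1)}{2N\log^2N}.\tag{3}$$
2. For arbitrary orders in $(0,1)$,
$$\Delta(S)\triangleq\sup_W\big(\overline C_S(W)-\underline C_S(W)\big)=\frac{1+o(1)}{N\log^2N}.\tag{4}$$
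All asymptotically extremal pairs of channels converge to the *Cauchy channel* $W_*$, defined by $p=m_0$.
3. The best worst-case gap with $n$ orders is asymptotic to $1/(n\log^2n)$ over all channels, and to $1/(2n\log^2n)$ over symmetric channels. Thus dropping symmetry, which costs nothing in (1), costs a factor of two when many orders may be chosen.

The closest earlier work is on joint ranges of $f$-divergences. Harremoës and Vajda [4] treat two divergences. Guntuboyina, Saha and Schiebinger [5] reduce problems with $n$ divergence constraints to optimizations over $n+2$ output letters, but do not evaluate them as $n$ grows. When the orders merge at $1/2$, our problem is dual to polynomial approximation with an exponential weight; see Lubinsky [6] and Bizeul and Klartag [7].

Convexity, which proves (1), is replaced here by complex analysis. The use of Blaschke products comes from Müntz–Jackson theory [8]. Formula (2) has the form of Szegő's theorem, and we use outer functions as in its classical proof [9]. The channels that attain (3) are obtained by adding to $p$ an oscillation of frequency $\pi^{-1}\log 2N$, whose phase is given by a Gamma function.

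Section II fixes the notation and derives an expansion of the mutual information. Section III constructs the channels that bound the gap from below. Section IV proves the matching upper bound and collects the consequences.

## II. Notation and Basic Identities

Logarithms are natural from now on. Unless stated otherwise, limits refer to $N\to\infty$ and are uniform in $S$. We write
$$n=|S|,\qquad \tau=\frac{\log 2N}{\pi},\qquad \varepsilon=\frac1{N\log^22N},\qquad m=m_0.$$

A channel $W$ is a pair of output laws $\mathbf P,\mathbf Q$ on an arbitrary alphabet. Put $\mathbf R_\alpha=\alpha\mathbf P+(1-\alpha)\mathbf Q$. Let $I(W;\alpha)$ be the mutual information when $\Pr(X=0)=\alpha$, and let $\beta=\log\frac\alpha{1-\alpha}$.

If $C(W)>0$, an optimal input $\alpha^*$ lies in $(0,1)$ and satisfies $D(\mathbf P\|\mathbf R_{\alpha^*})=D(\mathbf Q\|\mathbf R_{\alpha^*})=C(W)$. Pinsker's inequality then gives
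$$C(W)-I(W;\alpha)=D(\mathbf R_\alpha\|\mathbf R_{\alpha^*})\ge c_W(\alpha-\alpha^*)^2,\qquad c_W>0.\tag{5}$$
In particular $\alpha^*$ is unique.

Let $\mu_W$ be the law of $\log(d\mathbf P/d\mathbf Q)\in[-\infty,\infty]$ under $\mathbf R_{1/2}$. The channel is *symmetric* if $\mu_W$ is even. For $0\le s\le1$ put
$$e_s(\ell)=\frac{2e^{s\ell}}{1+e^\ell}=\frac{e^{(s-1/2)\ell}}{\cosh(\ell/2)}.$$
Then $Z_s(W)=\int e_s\,d\mu_W$. A positive measure $\mu$ on $[-\infty,\infty]$ comes from a channel exactly when $\int e_0\,d\mu=\int e_1\,d\mu=1$, since we can take $\mathbf P=e_1\mu$ and $\mathbf Q=e_0\mu$.

**Definition 1 (Best Bounds).** Write $V\sim_SW$ if $Z_s(V)=Z_s(W)$ for all $s\in S$. Then $\overline C_S(W)$ and $\underline C_S(W)$ are the supremum and infimum of $C(V)$ over $V\sim_SW$.

Restricting $V$ to finite alphabets changes nothing. Indeed, Carathéodory's theorem replaces $\mu_V$ by a measure with at most $n+4$ atoms that preserves the integrals of $e_s$ for $s\in S\cup\{0,1\}$, together with the two divergences in the optimality condition. Hence (4) is also a statement about the discrete channels of [3].

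**Definition 2 (Szegő Constant).** For a finite positive measure $\nu$ whose absolutely continuous part has density $\nu'$, put $D(m_\beta\|\nu)=\int m_\beta\log(m_\beta/\nu')$. If $C(W)>0$ and $\beta$ corresponds to $\alpha^*$, then
$$\kappa(W)=\frac\beta{\sinh\beta}\,e^{-D(m_\beta\|\mu_W)}.$$

Here $\beta/\sinh\beta=1$ at $\beta=0$, so $\kappa(W_*)=1$. The probability density $m_\beta$ is the Poisson kernel of the upper half-plane at $\ell_\beta=-\beta+i\pi$. Applying it to $\log|\ell+i\pi|$ gives
$$\int m_\beta\log m=-\log(4\pi^2+\beta^2),\qquad \int m_\beta\log m_\beta=-\log4\pi^2.\tag{6}$$

Let $\Sigma=\{t:|\operatorname{Im}t|\le\frac12\}$. For a finite complex measure or an integrable function $\rho$ on $\mathbb R$, define
$$T\rho(t)=\int_{\mathbb R}\frac{e^{-it\ell}}{\cosh(\ell/2)}\,d\rho(\ell),\qquad \mathcal L_\beta\rho=\int_{\mathbb R}T\rho(v)e^{-(\pi+i\beta)v}\,dv,$$
the latter whenever it converges absolutely. The function $T\rho$ is continuous on $\Sigma$ and analytic inside. At $t_s=i(s-\frac12)$ it equals $\int e_s\,d\rho$. Multiplying $\rho$ by $e^{ia\ell}$ replaces $T\rho(t)$ by $T\rho(t-a)$.

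With $\varphi_\delta$ the centered Gaussian density of variance $2\delta$, put
$$J_\delta\rho(\ell)=\int\frac{\cosh(\ell/2)}{\cosh(y/2)}\varphi_\delta(\ell-y)\,d\rho(y).$$
Then $TJ_\delta\rho(v)=e^{-\delta v^2}T\rho(v)$.

We also use $\Lambda(w)=2^w\Gamma(\frac{1+w}2)^2$ and $\gamma_\beta=\beta/(2\pi^2\sinh(\beta/2))$. The reflection formula gives
$$|\Lambda(-i\ell/\pi)|=\frac\pi{\cosh(\ell/2)},\qquad|\Lambda(1+i\beta/\pi)|=2\pi^2\gamma_\beta.\tag{7}$$
Note that $\pi^2\gamma_\beta/\cosh(\beta/2)=\beta/\sinh\beta$.

Inverting the Mellin integral $\int_0^\infty u^{-s-1}\log(1+u)\,du=\pi/(s\sin\pi s)$ on $\operatorname{Re}s=\frac12$ gives the known representation (see [10])
$$(x+y)\mathcal H_b\Big(\frac x{x+y}\Big)=\int_{\mathbb R}\frac{2\sqrt{xy}\,(x/y)^{-it}}{(1+4t^2)\cosh\pi t}\,dt.$$
Integrating over the outputs, we obtain
$$I(W;\alpha)=\mathcal H_b(\alpha)-\frac1{\cosh(\beta/2)}\int_{\mathbb R}\frac{e^{-i\beta t}\,T\mu_W(t)}{(1+4t^2)\cosh\pi t}\,dt.\tag{8}$$

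Throughout, $\zeta=e^{-\pi t}$, so $\operatorname{Re}\zeta\ge0$ on $\Sigma$. Put $\zeta_s=e^{-\pi t_s}=\sin\pi s+i\cos\pi s$ and
$$B(t)=\prod_{s\in S}\frac{1-\bar\zeta_s\zeta}{1+\zeta_s\zeta}.$$
This Blaschke product is analytic and bounded in a strip slightly wider than $\Sigma$. Its zeros in $\Sigma$ are the points $t_s$, and $|B|=1$ on $\partial\Sigma$. Finally, let $E(v)=E_1(v)=\exp(-e^{-\pi v})$, and let $E_k=1$ for $k\ge2$.

**Lemma 1.**

(a) $|B(t)|\le\exp(-N/\cosh\pi t)$ for real $t$.

(b) $|B(t)|\ge\exp\big(-2N\operatorname{Re}\zeta/(1-|\zeta|)^2\big)$ for $t\in\Sigma$ with $|\zeta|\ne1$.

(c) For each $k\ge1$, $B(k\tau+v)\to E_k(v)$ locally uniformly in $v\in\mathbb C$.

*Proof.* Let $B_s$ be one factor and $\sigma=\sin\pi s$. Then
$$|B_s|^{-2}=1+\frac{4\sigma\operatorname{Re}\zeta}{|\zeta-\zeta_s|^2},$$
which gives (b). For real $t$, this equals $(\cosh\pi t+\sigma)/(\cosh\pi t-\sigma)\ge e^{2\sigma/\cosh\pi t}$, which gives (a). Since $B_s=1-2\sigma\zeta/(1+\zeta_s\zeta)$, we have $\log B=-2N\zeta(1+O(|\zeta|))$ for small $\zeta$. This gives (c), because $2Ne^{-\pi\tau}=1$. ∎

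**Lemma 2.** Let $V\sim_SW$, and let $\lambda$ be the restriction of $\mu_V-\mu_W$ to $\mathbb R$. Then
$$|T\lambda|\le2|B|\ \text{ on }\Sigma,\qquad|T\lambda(\tau+v)|\le2E(v)^{1/2}\ \text{ for real }v\ge-\tau.\tag{9}$$
Uniformly in $V$, $W$ and $\alpha\in(0,1)$,
$$I(W;\alpha)-I(V;\alpha)=\frac{\pi^2\varepsilon}{2\cosh(\beta/2)}\Big(\operatorname{Re}\Big[e^{-i\beta\tau}\int_{-\tau}^\infty T\lambda(\tau+v)e^{-(\pi+i\beta)v}dv\Big]+o(1)\Big).\tag{10}$$
If $W$ is fixed, with positive capacity and optimal input $\alpha^*$, then uniformly in $V$,
$$C(V)=I(V;\alpha^*)+o(\varepsilon).\tag{11}$$

*Proof.* Since $e_s\le se_1+(1-s)e_0$, both $|T\mu_V|$ and $|T\mu_W|$ are at most 1 on $\Sigma$. Their difference vanishes at the zeros of $B$, so the Schwarz lemma gives $|T\lambda|\le2|B|$. Lemma 1(a) and $\cosh\pi t\le e^{\pi t}$ for $t\ge0$ give the rest of (9).

Subtract the two instances of (8). As $\lambda$ is real, the integral is twice the real part of the integral over $t\ge0$. For $t=\tau+v\ge0$,
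$$\frac2{(1+4t^2)\cosh\pi t}=\frac{\pi^2\varepsilon}2e^{-\pi v}\cdot\frac{4\tau^2}{(1+4t^2)(1+e^{-2\pi t})}.$$
The last factor tends to 1 for fixed $v$ and is at most $2+8v^2$. Dominated convergence with (9) proves (10).

In particular, the left side of (10) is $O(\varepsilon)$. By (5), an optimal input $\alpha'$ of $V$ is within $O(\sqrt\varepsilon)$ of $\alpha^*$. The main term of (10) has $\beta$-derivative $O(\tau\varepsilon)$, and $\tau\sqrt\varepsilon\to0$. Hence
$$0\le I(V;\alpha')-I(V;\alpha^*)=I(W;\alpha')-I(W;\alpha^*)+o(\varepsilon)\le o(\varepsilon).\qquad∎$$

## III. Lower Bound on the Gap

**Theorem 1.** Assume one of the following.

(a) $W$ is a fixed channel with $C(W)>0$, and $S\subset[s_0,1-s_0]$ for a fixed $s_0>0$.

(b) $W=W_*$, and $S\subset(0,1)$ is arbitrary.

Then there are channels $V^\pm\sim_SW$ such that
$$\pm\big(I(V^\pm;\alpha^*)-C(W)\big)\ge\big(\tfrac12\kappa(W)-o(1)\big)\varepsilon.$$
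By (11), the same holds with $C(V^\pm)$ in place of $I(V^\pm;\alpha^*)$.

The proof uses three lemmas. The first turns estimates on $Tf$ into pointwise estimates on $f$, which we need in order to keep densities nonnegative.

Consider functions that are analytic inside $\Sigma$ and extend continuously to $\Sigma$ along with two derivatives. Call such a function *moderate* if it and these derivatives are $O(e^{c|\operatorname{Re}v|})$ for some $c$. Let $\mathcal G$ be the class for which they are $O(e^{-c(\operatorname{Re}v)^2})$ for some $c>0$. Multiplication by a moderate function, such as $E$, preserves $\mathcal G$. Put $\|f\|_*=\sup|f|/m$.

**Lemma 3.**

(a) Each $g\in\mathcal G$ equals $Tf$ for a unique continuous integrable $f=T^{-1}g$, and $f/m$ vanishes at infinity.

(b) Let $X_S$ be moderate functions that converge to $E_k$ locally uniformly in $\mathbb C$. Suppose that $X_S,X_S',X_S''$ are $O(e^{c|\operatorname{Re}v|})$ on $\partial\Sigma$, uniformly in $S$. Then $\|T^{-1}(gX_S)-T^{-1}(gE_k)\|_*\to0$ for every $g\in\mathcal G$.

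*Proof.* Fourier inversion forces $f(\ell)=\frac{\cosh(\ell/2)}{2\pi}\int g(v)e^{iv\ell}dv$. Shift the contour to each boundary line and integrate by parts twice. This gives
$$\frac{f(\ell)}{m(\ell)}=\frac1{4\pi}\sum_\pm\int(\pi^2g-g'')(v\pm\tfrac i2)\,e^{iv\ell}\,dv.$$
Part (a) follows from the Riemann–Lebesgue lemma. For (b), apply the formula to $g(X_S-E_k)$ and use dominated convergence. ∎

The next lemma gives the shape of the oscillation.

**Lemma 4.** Let $q=me^\phi$, where $\phi$ is a real trigonometric polynomial of any period. Let $\beta\in\mathbb R$ and $0<\eta<1$. There are $c\in(0,\frac12)$ and $g_1,\dots,g_K\in\mathcal G$ such that the functions $f_k=T^{-1}(g_kE_k)$ satisfy
$$2\operatorname{Re}\sum_{k=1}^Kf_k(\ell)z^k\ge-(1-2c)q(\ell)\qquad(\ell\in\mathbb R,\ |z|=1),\tag{12}$$
$$|\mathcal L_\beta f_1|\ge(1-\eta)\gamma_\beta e^{-D(m_\beta\|q)}.\tag{13}$$

*Proof.* We first construct a function of modulus $m$. Let $K_0$ be the modified Bessel function. With $x=e^{-\pi v}$, define
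$$G(v)=\frac{4x}\pi\int_0^\infty K_0(x+y)\frac{\log(1+y/x)}{x+y}\,dy.$$
In the sector $|\arg x|<3\pi/4$ we have $e^xK_0(x)=O(|x|^{-1/2})$ [11, §§10.30, 10.40]. There we also have $|x+y|\ge|x|/\sqrt2$, and hence $|\log(1+y/x)|\le\sqrt2\,y/|x|$. So $G/E=e^xG$ is analytic and $O(|x|^{-3/2})$ for $|\operatorname{Im}v|<3/4$. By Cauchy's estimates, $G/E$ is moderate.

For real $v$,
$$G(v)=\frac{4x}\pi\int_1^\infty K_0(xu)\frac{\log u}u\,du>0.$$
The formula $\int_0^\infty K_0(x)x^wdx=\Lambda(w)/2$ [11, (10.43.19)] therefore gives
$$\int G(v)e^{-\pi vw}dv=\frac{2\Lambda(w)}{\pi^2(1+w)^2},\qquad\operatorname{Re}w>-1.\tag{14}$$
Put $r(\ell)=\frac{\cosh(\ell/2)}{2\pi}\int G(v)e^{iv\ell}dv$. Taking $w=-i\ell/\pi$ in (14) and using (7), we find $|r|=m$. Fourier inversion gives $Tr=G$. Taking $w=1+i\beta/\pi$ and using (6), we find
$$|\mathcal L_\beta r|=\gamma_\beta\frac{4\pi^2}{4\pi^2+\beta^2}=\gamma_\beta e^{-D(m_\beta\|m)}.$$

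Next we change the modulus to $q$. Write $\phi(\ell)=\operatorname{Re}\Phi(e^{i\omega\ell})$, with $\Phi$ a polynomial and $\omega>0$. Let
$$H(\ell)=\exp\Phi(e^{i\omega\ell})=\sum_{j\ge0}H_je^{ij\omega\ell}.$$
The coefficients $H_j$ decay faster than any exponential. We have $|rH|=q$ and $T(rH)(v)=\sum_jH_jG(v-j\omega)$. For $a\ge0$, the function
$$\frac{G(v-a)}{E(v)}=\frac GE(v-a)\,\exp\big(-(e^{\pi a}-1)e^{-\pi v}\big)$$
and its first two derivatives are $O(e^{c'(a+|\operatorname{Re}v|)})$ on $\Sigma$, for some $c'$. Thus $T(rH)/E$ is moderate. Termwise integration and the Poisson formula give
$$|\mathcal L_\beta(rH)|=|H(\ell_\beta)|\,|\mathcal L_\beta r|=e^{\int\phi m_\beta}|\mathcal L_\beta r|=\gamma_\beta e^{-D(m_\beta\|q)}.$$

Set $f_1=(1-\eta/2)J_\delta(rH)$, so that $g_1=Tf_1/E\in\mathcal G$. For small $\delta$, dominated convergence gives (13). Since $\log q$ and $\log\cosh(\ell/2)$ are Lipschitz, $J_\delta q/q\to1$ uniformly as $\delta\to0$. So for small $\delta$ the function $u=f_1/q$ has $\sup|u|<1$. It vanishes at infinity by Lemma 3(a).

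For $|z|=1$,
$$2\operatorname{Re}\sum_{k\ge1}u^kz^k\ge-\frac{2|u|}{1+|u|},$$
and the right side is bounded away from $-1$. Truncate the series at a large $K$. For $2\le k\le K$, approximate $qu^k$ in $\|\cdot\|_*$ by a continuous function of compact support, and then apply $J_{\delta'}$ with small $\delta'$. The resulting $f_k$ has $Tf_k\in\mathcal G$ and is as close to $qu^k$ in $\|\cdot\|_*$ as we wish. Since $q$ and $m$ are comparable, (12) follows. ∎

The third lemma will let us correct small errors in the Chernoff parameters even when $p$ is irregular. It uses the following Remez inequality of Borwein and Erdélyi [12].

> There is an absolute constant $c_R$ with this property. Let $F(x)=a_0+\sum_{j=1}^na_je^{\lambda_jx}$ with real $a_j,\lambda_j$, and let $0<\theta\le\frac12$. If $|F|\le1$ on $[-1,1]$ outside a set of measure at most $\theta$, then $|F(0)|\le e^{c_Rn\theta}$.

For a real combination $U=\sum_{s\in S\cup\{0,1\}}c_se_s$, put
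$$U_0=\sum_{s\in S}c_se_s,\qquad\|U\|_S=|c_0|+|c_1|+\|U_0\|_1,\qquad R_U(t)=\sum_{s\in S}\frac{\pi c_s}{\sinh\pi(t-t_s)}.$$

**Lemma 5.**

(a) $|R_UB|\le\|U_0\|_1$ on $\Sigma$.

(b) Fix $s_0>0$ and an integrable $p\ge0$ with $\int m|\log p|<\infty$. For $S\subset[s_0,1-s_0]$, uniformly in $U$,
$$\|U\|_S\le e^{o(N)}\int|U|p.$$

*Proof.* (a) The identity $\int e^{ix\ell}/\cosh(\ell/2)\,d\ell=2\pi/\cosh\pi x$ gives
$$R_U(x\pm\tfrac i2)=\pm\frac1{2i}\int U_0(\ell)e^{ix\ell}d\ell.$$
The product $R_UB$ is analytic on $\Sigma$ and vanishes at infinity, so the maximum principle applies.

(b) Here $N\le n\le N/\sin\pi s_0$. Consider the rectangle $|\operatorname{Re}t|\le1$, $|\operatorname{Im}t|\le(1-s_0)/2$. On its boundary, each factor of $B$ has modulus at least a positive constant depending on $s_0$. The residue theorem and (a) give
$$|U_0(\ell)|=\frac1{2\pi\cosh(\ell/2)}\Big|\oint e^{-it\ell}R_U(t)\,dt\Big|\le e^{O(n)-s_0|\ell|/2}\|U_0\|_1.$$
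Hence, for a constant $A=A(s_0)$, both $|U_0(\pm An)|$ and $\int_{|\ell|>An}|U_0|$ are at most $e^{-n}\|U_0\|_1$.

Let $M=\max_{|\ell|\le An}|U|$. Evaluating $U$ at $\pm An$ gives, for large $n$,
$$|c_0|+|c_1|\le2(M+e^{-n}\|U_0\|_1).$$
We also have
$$\|U_0\|_1\le2An(M+2|c_0|+2|c_1|)+e^{-n}\|U_0\|_1.$$
Together these give $\|U\|_S=O(nM)$.

Normalize $\int|U|p=1$, fix $0<\theta\le\frac12$, and let $\mathcal J=[-(A+1)n,(A+1)n]$. Dominated convergence gives $n^{-2}\int_{\mathcal J}|\log p|\to0$. So the subset of $\mathcal J$ where $p<e^{-\theta n}$ has measure $o(n)$. The set where $|U|p>1$ has measure at most 1. Thus, for large $n$, we have $|U|\le e^{\theta n}$ on $\mathcal J$ outside a set of measure at most $\theta^2n$.

For $|\ell_0|\le An$, apply the Remez inequality to
$$F(x)=e^{-2\theta n}\,U(\ell)\frac{1+e^\ell}{1+e^{\ell_0}},\qquad\ell=\ell_0+\theta nx.$$
It gives $M\le\exp(2\theta n+c_R\theta(n+1))$. Since $\theta$ is arbitrary, (b) follows. ∎

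*Proof of Theorem 1.* If $\kappa(W)=0$, take $V^\pm=W$. Otherwise $\log(p/m)\in L^1(m_\beta)$, where $\beta$ corresponds to $\alpha^*$. Fix $0<\eta<1$. Implied constants below may depend on $W$ and $\eta$.

*Step 1: the perturbation.* Trigonometric polynomials are dense in $L^1(m_\beta)$, as one sees by periodizing a continuous function of compact support with a long period. So we can choose $q=me^\phi$ with $\int m_\beta|\log(p/q)|\le\eta$.

Let $\Theta$ be the outer function on the upper half-plane with boundary modulus $\min(1,p/q)^2$ [9, Ch. II]. It is analytic, bounded by 1, and satisfies
$$|\Theta(\ell_\beta)|=\exp\int m_\beta\log|\Theta|\ge e^{-2\eta}.$$
In case (b), take $q=m$ and $\Theta=1$.

Let $g_k,f_k,c$ be given by Lemma 4. In Steps 2 and 3 we choose multipliers $X_{k,S}$ that satisfy the hypotheses of Lemma 3(b). For a constant $z$ with $|z|=1$, put
$$f_{k,S}=T^{-1}(g_kX_{k,S}),\qquad h_S(\ell)=\sum_{k=1}^Kf_{k,S}(\ell)\big(z\,\Theta(\ell)e^{i\tau\ell}\big)^k.$$
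Then $\|f_{k,S}-f_k\|_*\to0$. By (12), for large $N$ and every $\ell$, the harmonic function $y\mapsto(1-c)q+2\operatorname{Re}\sum_kf_{k,S}y^k$ is nonnegative on the unit disc. Harnack's inequality gives, almost everywhere,
$$2\operatorname{Re}h_S\ge-(1-c)q\frac{2|\Theta|}{1+|\Theta|}\ge-(1-c)q|\Theta|^{1/2}\ge-(1-c)p.\tag{15}$$

We also need the effect of $\Theta^k$ on transforms. By the Paley–Wiener theorem, $\Theta(\ell)^k/(1-i\ell)=\int_0^\infty e^{ia\ell}\psi_k(a)\,da$ with $\psi_k\in L^2$. If $g=Tf\in\mathcal G$, Parseval's identity gives
$$T(f\Theta^k)(t)=\int_0^\infty\psi_k(a)(g+g')(t-a)\,da\tag{16}$$
inside $\Sigma$, and by continuity on all of $\Sigma$. Fubini's theorem then gives
$$\mathcal L_\beta(f\Theta)=\Theta(\ell_\beta)\mathcal L_\beta f.\tag{17}$$

In each case we will find a real function $\xi_S$ with $\|\xi_S\|_\infty\to0$ such that
$$\lambda=2\operatorname{Re}h_S-\xi_Sp\quad\text{satisfies}\quad\int e_s\lambda=0\quad(s\in S\cup\{0,1\}).\tag{18}$$
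By (15), $\mu_W+\lambda$ is then positive for large $N$. It therefore defines a channel $V\sim_SW$.

*Step 2: proof of (18) in case (a).* Write the factor in Lemma 5(b) as $e^{\theta_SN}$, where $\theta_S\to0$. Put $d=\max(\theta_S,N^{-1/2})^{1/4}$, which tends to 0. Define
$$\Psi(t)=\exp\Big(-\frac{2N\zeta}{(1-d)^2}\Big)(1+\zeta)^{-dN},\qquad X_{k,S}(v)=\Psi(k\tau+v).$$
On $\Sigma$ we have $|\Psi|\le1$, and the first two derivatives of $\log\Psi$ are $O(N|\zeta|)$. At $t=k\tau+v$ we have $N|\zeta|\le e^{\pi|\operatorname{Re}v|}$. Also $X_{k,S}\to E_k$ locally uniformly, so Lemma 3(b) applies.

For $t\in\Sigma$ and $a\ge0$ we have $|\Psi(t-a)|\le|\Psi(t)|$. Hence (16), the Gaussian decay of $g_k$ and the Cauchy–Schwarz inequality give
$$|Th_S|=O(|\Psi|)\quad\text{on }\Sigma.$$

Let $\mathcal C$ be the boundary of the rectangle $\{t\in\Sigma:d\le|\zeta|\le2\}$. It has length $O(\log N)$ and encloses every $t_s$ with $s\in S$. On its horizontal sides $|B|=1$, and on its vertical sides Lemma 1(b) applies. Therefore
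$$|\Psi/B|\le(1+d^2)^{-dN/2}\le e^{-d^3N/4}\quad\text{on }\mathcal C.$$
The points $t_0$ and $t_1$ lie on $\mathcal C$. By the residue theorem,
$$\int Uh_S=c_0Th_S(t_0)+c_1Th_S(t_1)+\frac1{2\pi i}\oint_{\mathcal C}Th_S\,R_U\,dt.$$
The two parts of Lemma 5 now give
$$\Big|\int Uh_S\Big|\le O(\log N)\,e^{-d^3N/4+d^4N}\int|U|p=o(1)\int|U|p,$$
since $d^3N\ge N^{5/8}$. By the Hahn–Banach theorem, $U\mapsto\int2U\operatorname{Re}h_S$ extends to a functional of norm $o(1)$ on real $L^1(p\,d\ell)$. The function in $L^\infty$ that represents it is the required $\xi_S$.

*Step 3: proof of (18) in case (b).* Put $\Pi(t)=(t^2+\frac14)^4$ and
$$X_{k,S}(v)=(k\tau)^{-8}\,\Pi(k\tau+v)B(k\tau+v).$$
Since $\Theta=1$, the transform $Th_S$ has the factor $\Pi B$. It vanishes at $t_s$ for every $s\in S\cup\{0,1\}$. As the $e_s$ are real, (18) holds with $\xi_S=0$.

Lemma 1(c) gives $X_{k,S}\to E_k$, so it remains to check the uniform bound in Lemma 3(b). Differentiation gives
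$$\frac{B'(t)}{B(t)}=\sum_{s\in S}\frac{\pi\sin\pi s}{\sinh\pi t+i\cos\pi s}.$$
Let $t=x\pm i/2$, with $x=k\tau+v$ real, and put $y=\min(1,|x|)$. Each denominator has modulus at least $\cosh\pi x-1$, which is at least a constant times $y^2e^{\pi|x|}$. Also $|B(t)|=1$, $|\cosh\pi t|\le e^{\pi|x|}$ and $Ne^{-\pi|x|}\le e^{\pi|v|}$. For $j\le2$ it follows that
$$|B^{(j)}(t)|=O(y^{-2j}e^{2\pi|v|}),\qquad|\Pi^{(j)}(t)|=O\big(y^{4-j}(1+|x|)^8\big).$$
No negative power of $y$ remains in the Leibniz expansion of $(\Pi B)^{(j)}$. Since $(1+|x|)/(k\tau)\le2+|v|$ for $\tau\ge1$, the required bound follows.

*Step 4: the change in mutual information.* In both cases, $\lambda$ differs from $2\operatorname{Re}\sum_kf_k(z\Theta)^ke^{ik\tau\ell}$ by $o(1)$ in $L^1$. By the Riemann–Lebesgue lemma,
$$T\lambda(\tau+v)=z\,T(f_1\Theta)(v)+o(1)$$
for each real $v$, uniformly in $z$. Using (9), (10), (17) and dominated convergence, we obtain
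$$C(W)-I(V;\alpha^*)=\frac{\pi^2\varepsilon}{2\cosh(\beta/2)}\Big(\operatorname{Re}\big[ze^{-i\beta\tau}\Theta(\ell_\beta)\mathcal L_\beta f_1\big]+o(1)\Big).$$
Choose $z$ so that the quantity in square brackets is real, of either sign. By (13) and the choice of $q$ and $\Theta$, the main term has magnitude at least $\frac12(1-\eta)e^{-3\eta}\kappa(W)\varepsilon$. Letting $\eta\to0$ completes the proof. ∎

## IV. Upper Bound on the Gap

The following lemma shows that the constant in (13) is optimal.

**Lemma 6.** Let $\rho$ be a finite complex measure on $\mathbb R$ with $|T\rho|\le2|E|$ inside $\Sigma$. Then, for every real $\beta$,
$$|\mathcal L_\beta\rho|\le\gamma_\beta\,e^{-D(m_\beta\|\,|\rho|)}.$$

*Proof.* Assume $\rho\ne0$. For $\delta>0$, consider the entire function
$$Y(w)=\int T\rho(v)e^{-\delta v^2}e^{-\pi vw}\,dv.$$
Let $\operatorname{Re}w>0$ and $\theta=\arg w$. Shift the contour to $\operatorname{Im}v=-\theta/\pi$. There $e^{-\pi v}=xe^{i\theta}$ with $x>0$, and
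$$|E(v)e^{-\pi vw}|=e^{-x\cos\theta}x^{\operatorname{Re}w}e^{-\theta\operatorname{Im}w}\le|w^we^{-w}|,$$
because the maximum over $x$ occurs at $x=|w|$. Hence $|Y(w)|=O_\delta(|w^we^{-w}|)$.

Stirling's formula gives $\Lambda(w)\sim2\pi w^we^{-w}$ as $|w|\to\infty$ in $\operatorname{Re}w\ge0$. So $F=Y/\Lambda$ is analytic and bounded on this closed half-plane. Fourier inversion and (7) give $|F(-i\ell/\pi)|=2|J_\delta\rho(\ell)|$.

The logarithm of the modulus of a bounded analytic function is at most the Poisson integral of its boundary values. With (6) and (7), this gives
$$|Y(1+i\beta/\pi)|\le\gamma_\beta\exp\int m_\beta\log\frac{|J_\delta\rho|}{m_\beta}.$$
For any bounded continuous real $\phi$, Jensen's inequality bounds the right side by
$$\gamma_\beta\,e^{-\int\phi m_\beta}\int e^\phi J_\delta|\rho|.$$
Letting $\delta\to0$, we get
$$|\mathcal L_\beta\rho|\le\gamma_\beta\,e^{-\int\phi m_\beta}\int e^\phi\,d|\rho|.$$
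The Donsker–Varadhan formula [13] states that $D(m_\beta\|\nu)=\sup_\phi\big(\int\phi m_\beta-\log\int e^\phi d\nu\big)$, with the supremum over such $\phi$. It extends from probability measures to finite measures by scaling, and it completes the proof. ∎

**Theorem 2.** The following hold for arbitrary finite sets $S\subset(0,1)$ with $N\to\infty$.

(a) If $W$ is fixed and $C(W)>0$, then $|C(V)-C(W)|\le(\frac12\kappa(W)+o(1))\varepsilon$, uniformly over $V\sim_SW$.

(b) $\Delta(S)\le(1+o(1))\varepsilon$.

(c) If a sequence of pairs $V\sim_SW$ has $|C(V)-C(W)|/\varepsilon\to1$, then both $\mu_V$ and $\mu_W$ converge weakly to the Cauchy law $m$.

*Proof.* Consider any sequence of sets $S$, pairs $V\sim_SW$ and inputs $\alpha$. Restrict all measures to $\mathbb R$, and let $\lambda=\mu_V-\mu_W$. Pass to a subsequence along which $\beta$ converges in $[-\infty,\infty]$ and the measures $\mu_V$, $\mu_W$ and $e^{-i\tau\ell}\lambda$ converge vaguely. Call the last limit $\rho$.

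Inside $\Sigma$ the kernel of $T$ vanishes at infinity, so the transforms converge pointwise there. By (9) and Lemma 1(a), $T\lambda\to0$ on $\mathbb R$. Hence $\mu_V$ and $\mu_W$ have the same limit $\mu$, of mass at most 1. Consequently $|\rho|\le2\mu$.

By (9) and Lemma 1(c), $T\rho(v)=\lim T\lambda(\tau+v)$ satisfies $|T\rho|\le2|E|$. If $|\beta|\to\infty$, the right side of (10) is $o(\varepsilon)$. Otherwise write $\beta$ for its limit. Dominated convergence in (10) and Lemma 6 give
$$\limsup\frac{|I(W;\alpha)-I(V;\alpha)|}\varepsilon\le\frac12\,\frac\beta{\sinh\beta}\,e^{-D(m_\beta\|\,|\rho|)}.\tag{19}$$

(a) Take $W$ fixed and $\alpha=\alpha^*$. Write $\mu_W=p\,d\ell+\mu_{\rm sing}$. The measures $e^{-i\tau\ell}p\,d\ell$ tend vaguely to zero, so $|\rho|\le\mu_W+\mu_{\rm sing}$. The absolutely continuous part of $|\rho|$ therefore has density at most $p$. The right side of (19) is then at most $\kappa(W)/2$, and (11) gives the claim.

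(b) Order each pair so that $C(W)\ge C(V)$, and let $\alpha\in(0,1)$ be optimal for $W$. Then
$$C(W)-C(V)\le I(W;\alpha)-I(V;\alpha).$$
Jensen's inequality gives $e^{-D(m_\beta\|\,|\rho|)}\le|\rho|(\mathbb R)\le2$. So the right side of (19) is at most 1.

(c) Equality in the last step forces $\beta=0$ and $|\rho|=2m$. Since $|\rho|\le2\mu$ and $\mu$ has mass at most 1, we get $\mu=m$. This holds for every subsequential limit. The limit has mass 1, so the convergence is weak. ∎

**Corollary 1.** The limit law (3) holds for every channel of positive capacity when the orders stay in a fixed compact subinterval of $(0,1)$. Formula (4) holds for arbitrary orders in $(0,1)$.

*Proof.* Combine Theorems 1 and 2, using $\kappa(W_*)=1$ and $\varepsilon\sim1/(N\log^2N)$. ∎

For example, if $\mu_W$ is the centered Cauchy law of scale $a$, the Poisson formula gives $\kappa(W)=4\pi a/(\pi+a)^2$.

Let $\Delta_{\rm sym}(S)$ be the supremum of $|C(V)-C(W)|$ over symmetric channels $V\sim_SW$.

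**Corollary 2.** As $n\to\infty$, with $S$ ranging over subsets of $(0,1)$,
$$\inf_{|S|=n}\Delta(S)\sim\frac1{n\log^2n},\qquad\inf_{|S|=n}\Delta_{\rm sym}(S)\sim\frac1{2n\log^2n}.$$

*Proof.* Distinct orders close enough to $1/2$ give $N\ge n-1$. Conversely, every set of $n$ orders can be enlarged to one with $n\le N\le n+1$, and enlarging $S$ cannot increase $\Delta(S)$. The first claim now follows from (4).

Symmetric channels satisfy $Z_s=Z_{1-s}$. Hence $\Delta_{\rm sym}(S)\le\Delta(\bar S)$, where $\bar S=S\cup(1-S)$. Taking $n$ orders slightly above $1/2$ gives $N(\bar S)\ge2n-1$, which proves the upper bound.

For the lower bound, enlarge $\bar S$ to a set with $2n\le N\le2n+1$, and take $V^\pm$ from Theorem 1(b) for that set. Average each $\mu_{V^\pm}$ with its reflection. This preserves $I(V^\pm;\frac12)$, which becomes the capacity. It also preserves $Z_s$ for $s\in S$, because $Z_{1-s}(V^\pm)=Z_{1-s}(W_*)=Z_s(W_*)$. The two symmetric channels so obtained differ in capacity by at least $(1-o(1))/(2n\log^2n)$. ∎

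Choosing the $n$ orders one at a time, by a deterministic rule that sees the earlier values, does not improve these constants. Run the rule on $W_*$ and let $S$ be the orders it selects. It then makes the same choices, and sees the same values, on the channels constructed from $W_*$ and $S$.

## V. Conclusion

For orders bounded away from 0 and 1, the best capacity bounds from Chernoff parameters obey the limit law (3) for every binary-input channel of positive capacity. In the worst case, and for arbitrary orders in $(0,1)$, the constant is exactly 1. The two extremal channels of (1) are replaced in the limit by the single Cauchy channel.

The results are asymptotic, and we give no rate for the $o(1)$ terms. When the logarithmic integral in (2) diverges, as it does for a fixed finite-output channel or the binary-input Gaussian channel, $\kappa(W)=0$. For such channels our result says only that the gap is $o(1/(N\log^2N))$.
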